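# Necessary and Generated Consistency Cuts for Dantzig-Wolfe Reformulations

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency cuts strengthen a Dantzig-Wolfe relaxation with binary linking variables. There are exponentially many of them, so they are generated in rounds, each of which adds all violated cuts. This paper compares, instance by instance, the number of cuts generated with the smallest number $N$ of cuts that gives the same bound.

The answer depends on the graph formed by the pairs of blocks for which cuts are separated. Up to factors polynomial in the number of initial master constraints, the worst case is linear in $N$ for trees and cycles, quadratic for all other connected graphs with one cycle, and exponential for every connected graph with more than one cycle. In the last case no algorithm finds a sufficient set of cuts in time polynomial in $N$ and the input size unless P = NP, even when the subproblems are easy. The exponential case occurs for temporal knapsack problems with seven constraints, where it is caused by separating redundant cuts.

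*Keywords:* integer programming, Dantzig-Wolfe reformulation, cutting planes, computational complexity

## 1 Introduction

*Dantzig-Wolfe reformulation* (DW reformulation) (Dantzig and Wolfe, 1960) divides the constraints of an integer program into blocks and convexifies each block. A variable that occurs in several blocks is a *linking variable*, and the DW relaxation only requires its mean value to agree across those blocks. The *consistency cuts* of Clausen et al. (2021) also require two blocks to give the same weight to each assignment of their shared binary variables.

Clausen et al. prove that these cuts close the gap when all linking variables are binary, there are no coupling constraints, and every variable occurs in consecutive blocks. They call the last property *extended chain structure*. Their algorithm adds the violated cuts in rounds. With the best block size, eight rounds sufficed on all 200 benchmark instances of the *temporal knapsack problem* (TKP). This suggests a question. If an instance has a small set of cuts that proves a bound, must the rounds reach that bound with few cuts?

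The closest earlier work concerns the existence of such sets. Cifuentes et al. (2024) study the same equalities in Lagrangian form. They prove exactness when the blocks form a tree and show that it can fail on a cycle. Angulo and Dey (2026) give a column-and-row generation algorithm for trees and prove exponential separations between the least numbers of rows needed from different families. In particular, the least number of consistency cuts can be exponential. To our knowledge, the number of cuts generated has not been bounded in terms of this least number.

In proof complexity, finding a proof in time polynomial in the size of the shortest one is called *automating* the proof system. This is NP-hard for resolution (Atserias and Müller, 2020) and for cutting planes (Göös et al., 2020). Gläser and Pfetsch (2024) prove related hardness results for branch-and-bound trees. Consistency cuts turn out to behave better on an exactly identifiable class of decompositions.

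We obtain four results. 1) For a chain of $k$ blocks with $d$ linking and coupling constraints, the rounds add at most $2(d+k-1)$ times the least possible number of cuts, and the coefficient of $d$ is best possible. 2) We classify all connected graphs of blocks into linear, quadratic and exponential cases. The polynomial cases extend one cycle beyond trees. 3) We construct TKP instances on which separation between all pairs of blocks adds at least $2^n$ cuts, while separation between consecutive blocks adds $O(n^2)$. 4) Assuming easy subproblems and P ≠ NP, we show that consistency cuts on a fixed connected graph can be automated exactly when the graph has at most one cycle.

Section 2 defines the rounds and gives an example. Section 3 proves the classification, and Section 4 applies it to the TKP. Section 5 treats running time, and Section 6 concludes.

## 2 Dantzig-Wolfe reformulation with consistency cuts

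Consider a feasible minimization problem decomposed into bounded blocks $1,\ldots,k$. Let $\mathcal P_i$ be the finite set of extreme points, or *columns*, of convexified block $i$. Column $p$ has cost $c_p$ and weight $\lambda_p$, and it is *used* if $\lambda_p>0$.

Let $\mathcal X_{ij}$ be the set of binary variables shared by blocks $i$ and $j$. A *pattern* is a vector $q\in\{0,1\}^{\mathcal X_{ij}}$. A column *matches* $q$ if it takes these values, and $\mathcal P_i(q)$ is the set of matching columns of block $i$.

A pair $e=ij$ for which cuts are separated is called a *link*. The blocks and links form the *link graph* $G$, which we take to be connected. A link with $\mathcal X_e=\emptyset$ is allowed and has no effect. A cut is a pair $(e,q)$, and a set $Q$ of cuts defines the relaxation

$$(\mathsf{DW}_Q)\qquad z(Q)=\min\sum_{i=1}^k\sum_{p\in\mathcal P_i}c_p\lambda_p$$

subject to

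$$\text{the $d$ variable linking and coupling constraints,}\tag{1}$$

$$\sum_{p\in\mathcal P_i}\lambda_p=1\quad\forall i,\qquad \lambda\ge0,\tag{2}$$

$$\sum_{p\in\mathcal P_i(q)}\lambda_p=\sum_{p\in\mathcal P_j(q)}\lambda_p\quad\forall (ij,q)\in Q.\tag{3}$$

A variable linking constraint equates the weighted means of a variable in two blocks. Our upper bounds only use that (1) consists of $d$ linear equations or inequalities. Let $\bar z$ be the value when all cuts on all links are present.

The *cut rounds* start from $Q_0=\emptyset$. Round $r$ computes an optimal basic solution $\lambda^r$ of $(\mathsf{DW}_{Q_{r-1}})$ and forms $Q_r$ by adding every cut that $\lambda^r$ violates. This is the procedure of Clausen et al. (2021, Section 5.2) with violation threshold $\delta=0$. Their experiments use $\delta=0.05$. A positive threshold can stop the rounds short of $\bar z$, and we do not analyze it.

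For a target $\tau\le\bar z$, define

$$N(\tau)=\min\{|Q| : z(Q)\ge\tau\}.$$

Let $M(\tau)=|Q_r|$ for the first $r$ with $z(Q_r)\ge\tau$. Thus $N(\tau)$ cuts are necessary and $M(\tau)\ge N(\tau)$ cuts are generated. All our bounds hold however ties between optimal basic solutions are broken.

### 2.1 Example

Take three blocks in a chain, integers $s,\ell\ge1$, and $h=2^\ell-1$. Block 2 shares $(x,t)$ with block 1 and $(x',t')$ with block 3. The binary vectors $x,x'$ have coordinates $0,\ldots,s$, and $t,t'$ are $\ell$-bit numbers. Write $\mathbf e_a$ for a unit vector, with $\mathbf e_{s+1}=\mathbf e_1$. Each block has the zero column, at cost 0. For each $t=t'\in\{1,\ldots,h\}$ there are also the following columns.

| Block | Columns | Cost |
|---|---|---|
| 1 | $x=\mathbf 0$ and $x=\mathbf 1$ | $0$ |
| 2 | $(x,x')=(\mathbf e_a,\mathbf e_a)$ and $(\mathbf 1-\mathbf e_a,\mathbf 1-\mathbf e_{a+1})$, for $a=1,\ldots,s$ | $-t$ |
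| 3 | $x'=\mathbf 0$ and $x'=\mathbf 1$ | $0$ |

The only integer solution is zero. The $h$ cuts for the patterns $(\mathbf 1,t)$ on link 12 force the mean of $x$ to be zero, so they close the gap.

In the first round, cost $-h$ requires $t=t'=h$ in every used column. Let $\alpha_a$ and $\gamma_a$ be the weights of the two kinds of column in block 2. All coordinates of $x$ have the same mean, which gives $\alpha_a=\gamma_a$. The same argument for $x'$ gives $\alpha_{a+1}=\gamma_a$. The unique optimum therefore gives weight $1/(2s)$ to each of these columns, and weight $1/2$ to two columns in each outer block.

This solution violates $2s+2$ cuts on each link. These cuts remove exactly the columns with value $h$, and the next round repeats the process with $h-1$. Since $d=2(s+1+\ell)$,

$$M(0)=(4s+4)h\ge(2d-4\ell)\,N(0).\tag{4}$$

## 3 Cut rounds

### 3.1 Upper bounds on the number of cuts

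For large $s$, the example is essentially the worst possible for a chain of three blocks.

**Theorem 1.** *Let $N=N(\tau)$ and $M=M(\tau)$. The target is reached after at most $N$ rounds, and the following bounds hold.*

1. *If $G$ is a path, then $M\le2(d+k-1)N$.*
2. *If $G$ is a tree or a cycle, then $M\le2k(d+1)N$.*
3. *If $G$ has exactly one cycle, then $M\le2k(d+1)^2N^2$.*
4. *If $G$ has maximum degree $\Delta$, then $M\le(d+k)\big((\Delta+1)^N-1\big)$.*

The proof uses three lemmas. Lemma 1 counts rounds by the argument underlying the algorithm of Clarkson (1995). Lemma 2 is a standard fact going back to Dubins (1962). Lemma 3 describes the vertices of the polytope $R(Q)$ defined by (2) and (3) alone. Its tree case is the junction tree argument (Wainwright and Jordan, 2008).

**Lemma 1.** *We have $z(Q_N)\ge\tau$.*

*Proof.* Choose $Q^*$ with $|Q^*|=N$ and $z(Q^*)\ge\tau$. If $z(Q_{r-1})<\tau$, then $\lambda^r$ violates a cut of $Q^*$. This cut is not in $Q_{r-1}$, and it is added. This can happen at most $N$ times. ∎

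**Lemma 2.** *A basic feasible solution $\lambda$ of $(\mathsf{DW}_Q)$ lies in a face of $R(Q)$ of dimension at most $d$. It is therefore a convex combination of at most $d+1$ vertices of $R(Q)$.*

*Proof.* The point $\lambda$ is in the relative interior of the smallest face containing it. If that face had dimension above $d$, some nonzero direction in it would leave all $d$ rows of (1) unchanged. We could move from $\lambda$ both ways along this direction, a contradiction. The second statement is Carathéodory's theorem. ∎

Define the *class* of a column on link $e$ to be its pattern $q$ if $(e,q)\in Q$, and $*$ otherwise. In a point of $R(Q)$, every class has the same weight in both blocks of $e$. For the class $*$ this follows by subtracting (3) from (2). Hence:

> (†) For every used column of block $i$ and every link $ij$, block $j$ has a used column of the same class on $ij$.

The pattern of a violated cut on $e$ must be matched by a used column of class $*$ on $e$. It is therefore enough to count such columns.

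**Lemma 3.** *Let $\mu$ be a vertex of $R(Q)$. If $G$ is a tree, then $\mu$ uses one column per block. Suppose instead that $G$ has exactly one cycle $Z$, and let $e$ be a link of $Z$ carrying $n_e$ cuts of $Q$. Then $\mu$ uses at most $n_e+1$ columns per block. In each of the two blocks of $e$, at most one used column has class $*$ on $e$.*

*Proof.* The polytope $R(Q)$ is given by equations and nonnegativity. Any of its points with support contained in that of the vertex $\mu$ therefore equals $\mu$.

For a tree, start with any used column and apply (†) outwards. This selects one used column per block, with equal classes on every link. Giving these columns weight 1 yields a point of $R(Q)$, which must be $\mu$.

In the second case, orient $Z$. Form a digraph with one node for each class on each link of $Z$. Every used column of a block on $Z$ gives an arc, from its class on the incoming link to its class on the outgoing link. By (†), the head of every arc is the tail of another, so there is a simple directed cycle.

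Suppose this cycle winds $s$ times around $Z$. It contains $s$ columns from each block of $Z$ and visits $s$ distinct classes on $e$. Thus $s\le n_e+1$, and the class $*$ on $e$ is visited at most once.

Using (†), extend each column of the cycle into the trees attached to its block. Every block now has $s$ selected columns, counted with multiplicity, and the multisets of classes agree on every link. Giving each selection weight $1/s$ yields a point of $R(Q)$, which again must be $\mu$. ∎

*Proof of Theorem 1.* By Lemma 1 we only need to count the cuts added in $N$ rounds.

For a tree or a cycle, Lemmas 2 and 3 show that each side of a link uses at most $d+1$ columns of class $*$. A round therefore adds at most $2(d+1)$ cuts per link. There are at most $k$ links, which proves part 2.

If $G$ has exactly one cycle, the same count holds on the links of that cycle. In round $r$, a vertex of $R(Q_{r-1})$ therefore uses at most

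$$1+2(d+1)(r-1)\le(d+1)(2r-1)$$

columns per block. Each of the $k$ links receives at most $2(d+1)^2(2r-1)$ cuts in this round. Summing over $r\le N$ proves part 3.

For a path, $R(Q)$ is the set of unit flows in a layered network. Its nodes are a source, a sink and the classes on each link, and its arcs are the columns. Let $H$ be the connected subnetwork used by a basic solution. The smallest face containing this solution has dimension

$$|E(H)|-|V(H)|+1=\sum_{v\ne\text{sink}}(\deg_H^+v-1)=\sum_{v\ne\text{source}}(\deg_H^-v-1).$$

All terms are nonnegative, and the dimension is at most $d$ by Lemma 2. At most $k-1$ nodes are $*$-classes, so their total degree is at most $2d+2(k-1)$. This proves part 1.

Finally, $\lambda^r$ uses at most $d+k+|Q_{r-1}|$ columns, and each matches at most $\Delta$ cuts. Hence $d+k+|Q_r|\le(\Delta+1)(d+k+|Q_{r-1}|)$, which proves part 4. ∎

By (4), the coefficient 2 of $d$ in part 1 cannot be reduced.

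### 3.2 Lower bounds on the number of cuts

The quadratic and exponential growth in Theorem 1 occur on every graph not covered by a better bound.

**Theorem 2.** *Fix a connected graph $G$ that is neither a tree nor a cycle. For every large $h$ there is a binary program without coupling constraints in which two blocks share variables exactly when they are adjacent in $G$. Its optimal value is $\bar z=0$, it has $N(0)\le h$, and the following holds.*

1. *If $G$ has exactly one cycle, then $d=O(\log h)$ and $M(0)=\Omega(h^2)$.*
2. *If $G$ has more than one cycle, then $d=O(h)$ and $M(0)=2^{\Omega(h)}$.*

We unroll part of $G$ into a tree, as is done in the analysis of belief propagation (Weiss, 2000). The rounds will explore this tree one level at a time. Meanwhile a *clock* on one link counts down from $h$, and the clock alone accounts for the necessary cuts.

A *tree instance* has parameters $h\ge1$ and $m\ge2$ and a finite tree $F$ with root $\rho$. Each node of $F$ is placed in a block, so that the ends of each edge are in the two blocks of a link. We say that the edge *lies over* this link. One link $e_0$ at the block of $\rho$ is the clock link, and an extra node $o$ is placed in its other block. Every block also receives an *idle* node.

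The two blocks of $e_0$ share *clock variables*, which occur nowhere else. They are three bits $y=(y_1,y_2,y_3)$ and the binary digits of a number $t$. All other linking variables are called *ordinary*.

Each node $u$ has a subcube $S(u)$ of assignments to the ordinary variables of its block. It gives rise to two families of columns. In $u^+$ the ordinary variables range over $S(u)$, and in $u^-$ they range over the bitwise complements. With $K=|V(F)|+1$, the remaining data are as follows.

| Family | $y$ (if present) | $t$ (if present) | Cost |
|---|---|---|---|
| $\rho^+$ | $(1,0,1)$ | any of $1,\ldots,h$ | $-Kt$ |
| $\rho^-$ | $(0,1,1)$ | any of $1,\ldots,h$ | $-Kt$ |
| $o^+$ | $(1,1,1)$ | any of $1,\ldots,h$ | $1$ |
| $o^-$ | $(0,0,1)$ | any of $1,\ldots,h$ | $1$ |
| other nodes of $F$ | $(0,0,0)$ | $0$ | $1$ |
| idle nodes | $(0,0,0)$ | $0$ | $0$ |

We require three properties.

* **(T1)** Let $e$ be a link at the block of $u$. If an edge of $F$ at $u$ lies over $e$, or if $(u,e)=(\rho,e_0)$, then $S(u)$ fixes all ordinary variables of $\mathcal X_e$. Otherwise it leaves at least $m$ of them free, and we call $u$ *loose* on $e$.
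* **(T2)** Let the edge $uv$ lie over $e$, and let $\sigma\in\{+,-\}$. All columns of $u^\sigma$ and $v^\sigma$ match one pattern on $e$, and no column of another family in these two blocks matches it. We call the corresponding cut an *edge cut* of $uv$.
* **(T3)** Every idle subcube contains the zero vector.

By (T1), the columns of $\rho^\sigma$ with a given $t$ match one pattern on $e_0$. Because of $y$, no other family matches it. We call the corresponding cut a *clock cut* for $t$.

For use in Section 4, a block may also contain *penalty columns*. These have arbitrary binary values of the linking variables and cost at least $\Lambda=14Kh^2$.

Write $\lambda(u^\sigma)$ for the weight of a family and $\eta$ for the total weight of all penalty columns. The linking constraints for $y_1$ and $y_2$ give the first inequality below. Combining it with the constraint for $y_3$ gives the second:

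$$|\lambda(\rho^\pm)-\lambda(o^+)|\le\eta,\qquad|\lambda(o^-)-\lambda(o^+)|\le3\eta.\tag{5}$$

**Lemma 4.** *A tree instance has optimal value $\bar z=0$, and the $h$ clock cuts with sign $+$ give this bound.*

*Proof.* By (T3), the zero columns form an integer solution of cost 0. The stated cuts imply $\lambda(\rho^+)\le\eta$, so $\lambda(\rho^-)\le3\eta$ by (5). The cost is then at least $(\Lambda-4Kh)\eta\ge0$. ∎

For $B\subseteq V(F)$ containing $\rho$, let $\nu$ be the largest number of nodes of $B\cup\{o\}$ in one block. Put $\theta_B=1/(2\nu)$.

**Lemma 5.** *Let $|Q|<2^{m-1}$ and $t\in\{1,\ldots,h\}$. Suppose that $Q$ contains no clock cut for $t$, and no edge cut of an edge with exactly one end in $B$. Then*

$$z(Q)\le-2\theta_B(Kt-|B|)<0.$$

*Proof.* Let $u$ be idle or in $B\cup\{o\}$. Choose a uniformly random point of $S(u)$. Take the corresponding column of $u^+$ and the complementary column of $u^-$, with clock value $t$ if $u\in\{\rho,o\}$. On a link where $u$ is loose, a given pattern is matched by one of these columns with probability at most $2^{1-m}$. Since $|Q|<2^{m-1}$, some choice avoids all cuts of $Q$ on all such links. Fix such a choice for every $u$.

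Give weight $\theta_B$ to both columns of each node in $B\cup\{o\}$. Split the remaining weight of each block equally between its two idle columns. Every ordinary variable then has mean $1/2$ in every block containing it. On both sides of $e_0$, the mean of $y$ is $(\theta_B,\theta_B,2\theta_B)$, and the mean of each digit of the clock is $2\theta_B$ times that digit of $t$. So (1) and (2) hold.

A cut of $Q$ matched by a used column must be an edge cut with an end in $B$. Both ends are then in $B$, and the cut holds by (T2). This feasible solution has the stated cost. ∎

Let $B_r$ be the set of nodes of $F$ at distance at most $r$ from $\rho$.

**Lemma 6.** *Let $1\le r\le h$ and $|Q_{r-1}|<2^{m-1}$. Then $z(Q_{r-1})<0$, and $\lambda^r$ uses both families of every node in $B_{r-1}$. The edge cuts in $Q_r$ are exactly those of the edges inside $B_r$. The clock cuts in $Q_r$ are exactly those for $t>h-r$.*

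*Proof.* The description of $Q_r$ is true for $r=0$, and we proceed by induction. Put $B=B_{r-1}$ and $t_0=h-r+1$. Let $\lambda$ be any feasible solution for $Q_{r-1}$.

For an edge $uv$ inside $B$, the edge cuts give $|\lambda(u^\sigma)-\lambda(v^\sigma)|\le\eta$. Together with (5), this puts the weights of all families of $B\cup\{o\}$ within $3h\eta$ of $\lambda(o^+)$. If $\theta$ is the smallest of these weights, they all lie in $[\theta,\theta+6h\eta]$. Constraints (2) give $\theta\le\theta_B$.

The clock cuts bound the total weight of root columns with $t>t_0$ by $\eta$. The root columns therefore contribute at least

$$-2Kt_0(\theta+6h\eta)-Kh\eta\ge-2Kt_0\theta-13Kh^2\eta$$

to the cost. The other $|B|$ nodes of $B\cup\{o\}$ contribute at least $2|B|\theta$. If $\omega$ is the total weight of the families of $V(F)\setminus B$, then

$$\operatorname{cost}(\lambda)\ge-2\theta(Kt_0-|B|)+\omega+Kh^2\eta.\tag{6}$$

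Lemma 5 applies with $t=t_0$, so $z(Q_{r-1})<0$. Comparing its bound with (6), every optimal solution has $\eta=0$, $\omega=0$ and $\theta=\theta_B$, and satisfies (6) with equality. All families of $B\cup\{o\}$ then have weight exactly $\theta_B$. Equality also forces every used root column to have $t=t_0$.

The violated edge cuts are therefore exactly those of the edges leaving $B$. The violated clock cuts are exactly the two for $t_0$. This completes the induction. ∎

Lemmas 1, 4 and 6 leave two possibilities:

> (‡) Either $M(0)\ge2^{m-1}$, or reaching the bound 0 takes exactly $h$ rounds and Lemma 6 applies to each of them.

*Proof of Theorem 2.* Suppose that the edges at each node of $F$ lie over distinct links, and that no edge at $\rho$ lies over $e_0$. We first show how to obtain (T1)–(T3).

Give the edges of $F$, the nodes of $F$ and the node $o$ distinct nonzero *names*. These are bit strings of a common length $O(\log|V(F)|)$ that begin with 0. Idle nodes have the zero name. Every link receives its own ordinary variables, consisting of a name field and $m$ padding bits. The subcube $S(u)$ sets them as follows.

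* If an edge at $u$ lies over the link, the field holds the name of that edge and the padding is zero.
* Otherwise the field holds the name of $u$ and the padding is free, except that $\rho$ has zero padding on $e_0$.

The complement of a name is never a name, so (T1)–(T3) hold. Any such list of columns can be written as a block of a binary program, with a private variable carrying the cost 1. It remains to choose $F$.

*One cycle.* Let the cycle have length $g$. Since $G$ is not a cycle, some block $i_0$ on it has a link $f$ outside it. Let $F$ be a path $u_0=\rho,u_1,\ldots,u_h$ wound around the cycle from $i_0$. Let $e_0$ be the cycle link at $i_0$ that the first edge does not use. Put $m=\lceil2\log_2h\rceil+1$, so $d=O(\log h)$.

In the first case of (‡), $M(0)\ge h^2$. In the second case, round $r$ uses $u_j^+$ for every $j<r$. At least $r/g$ of these nodes are in block $i_0$. Each shows its own name on $f$, and no column on the other side of $f$ has that name. Round $r$ therefore adds at least $r/g$ cuts, and $M(0)\ge h^2/(2g)$.

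*More than one cycle.* Repeatedly delete vertices of degree one from $G$. The remaining graph is connected, has minimum degree at least two, and is not a cycle. In such a graph, any directed edge can be reached from any other by a walk that never immediately reverses an edge (Glover and Kempton, 2020, Proposition 2.3).

Choose a block $i_0$ with three links $e_0,f_0,f_1$ in this graph. There are walks $W_0$ and $W_1$ of the above kind that leave $i_0$ along $f_0$ and $f_1$ respectively, and end by entering $i_0$ along $e_0$. Let $g$ be the larger of their lengths.

Take a complete binary tree of height $n$ with all nodes placed in $i_0$. Replace each left edge by a path following $W_0$ and each right edge by a path following $W_1$. Call the result $F_n$. The edges at each of its nodes lie over distinct links, and those at the root lie over $f_0$ and $f_1$.

Put $n=\lfloor h/g\rfloor$ and $m=n+1$, so $d=O(h)$. The tree $F_n$ has depth at most $h$ and at least $2^n$ edges. Both cases of (‡) give $M(0)\ge2^n$. ∎

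## 4 Temporal knapsack problem

In the TKP, each item has a weight, a profit and an interval of activity. We seek a most profitable set of items whose active weight never exceeds a capacity $C$. The decomposition of Caprara et al. (2013) groups consecutive capacity constraints into blocks, and it has extended chain structure.

The cuts between consecutive blocks already close the gap, since together they imply all the others (Clausen et al., 2021, Corollary 2 and Lemma 5). If only these are separated, part 1 of Theorem 1 applies. The separation algorithm of Clausen et al. examines every pair of blocks that share a variable. The redundant pairs create cycles, and this can be expensive.

**Theorem 3.** *For every $n\ge1$ there is a TKP instance with seven non-dominated constraints and encoding size polynomial in $n$ for which the following holds, with one constraint per block.*

1. *Separation between all pairs of blocks adds at least $2^n$ cuts before the gap is closed.*
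2. *Separation between consecutive blocks closes the gap with $O(n^2)$ cuts.*

We first build a tree instance with extended chain structure, and then express each block as one knapsack constraint.

### 4.1 Decomposition

Put $m=n+1$ and $h=3(n+1)$. The clock link is 12, with $o$ in block 1 and $\rho$ in block 2.

For $i=1,\ldots,6$, blocks $i$ and $i+1$ share $m$ ordinary *spacer* bits that occur nowhere else. Every node leaves its spacer bits free, except that $\rho$ fixes those on link 12 to zero. All nodes are thus loose on links between consecutive blocks, apart from $\rho$ on the clock link.

The other ordinary variables form three *wires*, each consisting of a name field and $m$ padding bits. Wire $\mathsf a$ occurs in blocks 2–5, wire $\mathsf b$ in blocks 3–6, and wire $\mathsf c$ in blocks 4–7. The nonconsecutive pairs that share variables are as follows.

| Link | 24 | 25 | 35 | 36 | 46 | 47 | 57 |
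|---|---|---|---|---|---|---|---|
| Shared wires | $\mathsf a$ | $\mathsf a$ | $\mathsf a,\mathsf b$ | $\mathsf b$ | $\mathsf b,\mathsf c$ | $\mathsf c$ | $\mathsf c$ |

Consider the words over $\{\mathsf a,\mathsf b,\mathsf c\}$ that begin with $\mathsf a$ and have no two equal consecutive letters. Let $T$ be the tree whose nodes are the empty word, all such words of length at most $n$, and those of length $n+1$ whose $n$th letter is $\mathsf b$. Each nonempty word is joined to the word obtained by deleting its last letter, and this letter is the colour of the edge.

The edges at a node have distinct colours, and both ends of a $\mathsf b$-edge have edges of all three colours. Name each edge by an $O(n)$-bit encoding of its longer word that is nonzero and begins with 0.

Place words of odd length in block 4 and words of even length in block 5. Obtain $F$ by subdividing the edges of $T$:

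* an $\mathsf a$-edge becomes a path through blocks $4,2,5$;
* a $\mathsf b$-edge becomes a path through blocks $4,6,3,5$;
* a $\mathsf c$-edge becomes a path through blocks $4,7,5$.

The root $\rho$ is the node subdividing the edge at the empty word. Then $F$ has depth at most $h$ and at least $2^n$ edges.

At a node of $T$, each wire holds the name of the incident edge of its colour, with zero padding. If there is no such edge, the wire has the zero name and free padding. Idle nodes use this last setting on all their wires.

A subdividing node in block 2 or 7 holds the name of its edge, with zero padding. A subdividing node in block 3 copies $\mathsf a,\mathsf b$ from its neighbour in block 5. One in block 6 copies $\mathsf b,\mathsf c$ from its neighbour in block 4.

To check (T1), note that a subdividing node fixes all its wires and has an edge over both nonconsecutive links at its block. A node of $T$ in block 4 fixes the variables on 24 if it has an $\mathsf a$-edge, and is loose there otherwise. The same holds for 47 and $\mathsf c$. If it has a $\mathsf b$-edge, it also has a $\mathsf c$-edge and so fixes all variables on 46. Otherwise it is loose on 46. Block 5 is symmetric.

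For (T2), adjacent nodes of $F$ agree on their shared wires. Their common pattern contains the name of the subdivided edge, and only one node in each of the two blocks carries that name. Property (T3) is immediate. We therefore have a tree instance with $d=O(n)$ whose links are all the pairs of blocks that share a variable.

### 4.2 Weights and profits

Given values of the linking variables of a block, one can decide in polynomial time whether they form a column, and compute its cost. Take a polynomial-size circuit of NAND gates that does this.

Number the linking variables $x_1,\ldots,x_{n_0}$. For each $x_j$ in block $i$, introduce a private binary variable with the equation $x_j+\bar x_{ij}=1$. Let the circuit read only these private variables. A gate with inputs $u,v$ and output $w$ is expressed by

$$u+v+2w+s=3,$$

where $s$ is a new binary variable. A last equation sets the accepting output to 1. The solutions correspond bijectively to the columns. The cost is a linear function of the private variables that hold the binary digits of its positive and negative parts.

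We aggregate the equations by the classical digit encoding (Karp, 1972). In every block, multiply the equation containing $x_j$ by $10^j$. Multiply the other equations by distinct powers of 10 above $10^{n_0}$, and add them all. No side of an original equation exceeds 5, so there are no carries. Block $i$ becomes one equivalent equation with positive weights and some right-hand side $C_i$. The weight of $x_j$ is $10^j$ in every block containing it.

Choose an integer $C$ larger than the total weight in any block. Add to block $i$ a private variable of weight $C-C_i$ and cost 0. An assignment has load exactly $C$ if and only if it selects this variable and represents a column of the tree instance.

Let $c$ be the vector of all cost coefficients, and put $L=\Lambda+\|c\|_1$. A variable $v$ of weight $w_v$ that occurs in blocks $i,\ldots,j$ becomes an item active on $[i,j+1)$, with positive profit

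$$L\,w_v\,(j-i+1)-c_v.$$

This is a TKP with capacity $C$ and polynomial encoding size. None of its seven constraints is dominated, since each has private items.

Under the variable linking constraints, $7LC$ minus the profit equals

$$\sum_{i=1}^7\sum_{p\in\mathcal P_i}\lambda_p\Big(L\big(C-\operatorname{load}(p)\big)+c\cdot p\Big).$$

In this minimization form, the columns of load $C$ are those of the tree instance, at their original costs. Every other column costs at least $L-\|c\|_1=\Lambda$ and is a penalty column.

The decomposed TKP is therefore itself a tree instance, and both cases of (‡) give at least $2^n$ cuts. The $h$ cuts of Lemma 4 all lie on link 12. With consecutive links only, Theorem 1 thus gives at most $2(d+6)h=O(n^2)$ cuts. This completes the proof of Theorem 3. ∎

## 5 Implementation and complexity

In this section all variables are binary. We call the blocks *easy* if a linear function can be minimized over each block in polynomial time.

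### 5.1 Column generation

Consistency cuts change the subproblems, so a bound on their number does not immediately bound the running time. The partitioning technique of Lawler (1972) and Angulo et al. (2015) removes this difficulty.

**Proposition 1.** *Suppose that the blocks are easy, and that $G$ has bounded degree and at most one cycle. Then the cut rounds can be implemented to reach any $\tau\le\bar z$ in time polynomial in the input size and $N(\tau)$.*

*Proof.* Store the patterns of $Q$ on a link $e$ in a binary trie. Its leaves and missing branches partition $\{0,1\}^{\mathcal X_e}$ into at most $1+|Q||\mathcal X_e|$ subcubes, on each of which the class is constant.

To price a block, enumerate all compatible choices of one subcube per incident link. For each choice the reduced cost is affine. It is minimized by one linear optimization over the original block, with the fixed variables enforced by large coefficients.

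Pricing is the separation problem for the dual of $(\mathsf{DW}_Q)$. By the equivalence of separation and optimization (Grötschel et al., 1988), an optimal basic solution can be found in time polynomial in the input size and $|Q|$. Theorem 1 bounds both $|Q|$ and the number of rounds. ∎

### 5.2 Selection of consistency cuts

With more than one cycle, no other efficient selection rule restores this guarantee unless P = NP.

**Theorem 4.** *Fix a connected graph $G$ with more than one cycle. From a CNF formula $\varphi$ in $n$ variables, one can construct in polynomial time a binary program with link graph $G$, easy blocks, no coupling constraints and optimal value $\bar z=0$, such that*

1. *$N(0)=O(n)$ if $\varphi$ is satisfiable;*
2. *$N(0)\ge2^n$ otherwise.*

*Consequently, unless P = NP, no algorithm finds a set $Q$ with $z(Q)=\bar z$ in time polynomial in the input size and $N(\bar z)$.*

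*Proof.* Take the tree instance on $F_n$ from the proof of Theorem 2, now with $m=n+1$ and $h=2^m-1$. The leaves correspond to assignments $\xi\in\{0,1\}^n$. Delete both families of every leaf whose assignment satisfies $\varphi$. Lemma 4 is unaffected.

If a leaf is deleted, take the edge cuts with sign $+$ along its path to the root. There are at most $gn$ of them, and they force $\lambda(\rho^+)=0$. There are no penalty columns, so (5) gives $\lambda(\rho^-)=0$. The bound is then 0.

If no leaf is deleted and $|Q|<2^n$, some value of $t$ has no clock cut in $Q$. Lemma 5 with $B=V(F_n)$ gives $z(Q)<0$.

It remains to describe the blocks compactly. A non-root node lies at some position $s\ge1$ on a copy of $W_{\xi_j}$, reached by earlier choices $\xi_1,\ldots,\xi_{j-1}$. Call $(j,\xi_j,s)$ its *type*. There are $O(n)$ types. Name the node by a code for its type, followed by $\xi_1,\ldots,\xi_{j-1}$ and zeros. Name an edge like its lower end, with a distinguishing flag.

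For a fixed type and sign, the columns form a *piece*: a set in which every linking variable is constant, free, or equal to some $\xi_i$ or $1-\xi_i$. The remaining leaves are covered by at most one piece for each type, sign and clause, obtained by fixing bits so as to falsify that clause. Each family of $\rho$ or $o$ is covered by $m$ pieces, one for each digit of $t$ fixed to 1. Each idle family is one piece.

Every block is thus a union of polynomially many pieces. Introduce private variables for the bits $\xi_i$ and one selector per piece, with the selectors summing to 1. Each equation of a piece is enforced, when its selector is 1, by two linear inequalities. The cost is linear in the selectors and the digits of $t$. Multiple representations of one column do not change $z(Q)$. On each piece a linear objective separates over the free bits, so the blocks are easy.

Finally, suppose that an algorithm as in the statement exists. Run it for the polynomial time it would need if $N(0)\le gn$. If $\varphi$ is satisfiable, it finishes. Otherwise its output must contain at least $2^n$ cuts, so for large $n$ it does not finish. This decides satisfiability. ∎

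### 5.3 A stronger master problem

Theorem 4 concerns bounds certified by consistency cuts. For a fixed number of blocks, the bound itself can still be reached by changing the master problem. The idea is to glue all blocks along their classes, in the spirit of the coarse partitions of Sontag et al. (2008).

**Proposition 2.** *For fixed $k$, easy blocks and any link graph, a valid lower bound of at least $\tau$ can be computed in time polynomial in the input size and $N(\tau)$, for any $\tau\le\bar z$.*

*Proof.* Given $Q$, a *configuration* is a choice of one column per block with equal classes on every link. Minimize the cost over convex combinations of configurations, subject to (1). Every feasible solution of the binary program is a configuration, so this gives a valid bound. The induced column weights satisfy (1)–(3).

Perform the cut rounds with this master problem. The proof of Lemma 1 shows that $N(\tau)$ rounds suffice. A basic solution uses at most $d+1$ configurations, so each round adds at most $2(d+1)$ cuts per link.

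For pricing, enumerate the at most $(|Q|+1)^{k^2}$ choices of one class per link. For each choice the blocks are independent, and each is solved with the subcubes of Proposition 1. The master problem is then solved as in that proposition. ∎

## 6 Conclusion

We have compared the consistency cuts that are generated with those that are necessary. 1) On a chain, adding all violated cuts is within a factor $2(d+k-1)$ of the best choice on every instance. 2) The worst-case growth is linear for trees and cycles, quadratic for the other connected graphs with one cycle, and exponential otherwise. 3) Separating redundant cuts can move a TKP from the first case to the last. 4) In the last case, finding a small sufficient set of cuts is NP-hard, although a stronger master problem recovers the bound when the number of blocks is fixed.

Two questions remain. Separation between all pairs has a linear guarantee for three blocks and can be exponential for seven TKP blocks, and we do not know what happens for four to six. Also, cuts between nonconsecutive blocks may reduce $N$, so discarding them need not always help. A computational comparison of the two separation rules with the master problem of Section 5.3 would show which effect dominates in practice.
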